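# An extensive likelihood gap for polynomial-size shallow and replica symmetry breaking autoregressive networks on the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biazzo converted the $k$-step replica symmetry breaking ($k$-RSB) solutions of the Sherrington–Kirkpatrick (SK) model into a sequence of increasingly deep autoregressive networks. The $k$-RSB free energies converge to the exact one. Do the networks converge to the Boltzmann distribution $P$? I prove that they do not. Fix any positive temperature and an ordering of the $N$ spins. With high probability, every autoregressive network $Q$ with one hidden layer, Lipschitz activations, and polynomially bounded width and weights has $\mathrm{KL}(P\|Q)\ge cN$. The constant $c>0$ depends only on the temperature and on the degree of the polynomial bounds. The $k$-RSB networks with bounded parameters obey the same bound, with one constant for all fixed $k$. The variational free energy also has an extensive gap, under the additional assumption that flipping a small fraction of the spins changes $\log Q$ by a sufficiently small multiple of $N$. For $\beta<1/4$, deep networks of polynomial size have vanishing divergence, which gives a depth separation for the SK model.

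## I. Introduction

Autoregressive neural networks (ARNNs) generate independent spin configurations whose probabilities are known exactly. This makes them useful as variational distributions [1] and as Monte Carlo proposals. Biazzo [2] proposed deriving their architecture from the Hamiltonian, an approach later extended to sparse systems [3]. For the SK model, he obtained one network $\mathrm{SK}_{k\mathrm{RSB}}$ for each level of Parisi's scheme, with a new layer for each step of symmetry breaking. Parisi's scheme is exact as $k\to\infty$ [4], and the networks with $k=1,2$ performed very well numerically. Whether the sequence of networks is also exact was not examined.

Several obstructions to neural sampling are known. Some concern glassy landscapes, and rest on numerical evidence or on the cavity method [5, 6]. Another concerns exact representation with a finite memory window [7].

In approximation theory, one hidden layer is known to be insufficient for specially constructed functions [8–11]. For generative models, the closest results I know are those of Martens et al. [12] and of Reinhart and De les Coves [13] on shallow Boltzmann machines, and of Dogariu and Bruna [14] on shallow score networks. Their targets are again constructed for the purpose, or their proofs assume a complexity conjecture.

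This work proves an unconditional lower bound for typical instances of the SK model itself, at every positive temperature and of the largest possible order $N$. The starting observation is that all the layers of $\mathrm{SK}_{k\mathrm{RSB}}$ after the first act on each local field separately. The network is therefore shallow, with elaborate activation functions. In the exact conditional probability, by contrast, information is relayed along arbitrarily long chains of spins that have not yet been generated. I show that no shallow network of polynomial size, with polynomially bounded weights, reproduces the long chains.

The proof exhibits a bounded observable that correlates with the target but with no hidden unit, a strategy that goes back to threshold circuits [15]. The observable is built from a matrix product similar to $k$-fold Forrelation [16].

Section II defines the networks and Sec. III constructs the observable. Section IV states and proves the results. The longer estimates are proved in the Supplementary Information (SI).

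## II. Autoregressive architectures with one layer of mixing

### A. The conditional probabilities

Let $J$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above the diagonal. Fix $\beta>0$ and put
$$A=\beta J,\qquad P(x)\propto e^{x^{\mathsf T}Ax/2},\qquad x\in\{\pm1\}^N .$$
With $\sigma(v)=1/(1+e^{-v})$, an ARNN is a distribution
$$Q(x)=\prod_i\sigma\big(2x_i\,g_i(x_{<i})\big).$$
I call the functions $g_i$ its logits. The logits of $P$ are [2]
$$f_i=\sum_{s<i}A_{si}x_s+\frac12\log\frac{Z_i(h+A_{i\cdot})}{Z_i(h-A_{i\cdot})},\qquad h_l=\sum_{s<i}A_{sl}x_s,\tag{1}$$
where $Z_i$ is the partition function of the spins $l>i$ in the indicated external fields. The $\mathrm{SK}_{k\mathrm{RSB}}$ network uses instead
$$g_i=\sum_{s<i}A_{si}x_s+\sum_{l>i}\phi_{il}\Big(\sum_{s<i}J_{sl}x_s\Big).\tag{2}$$
Here $2\phi_{il}$ is the difference of two chains. Each chain composes $k+1$ trainable maps $v\mapsto\log\sigma(b+wv)$ and multiplies the result by a trainable output weight.

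Maximum likelihood training minimizes $\mathrm{KL}(P\|Q)$. Variational training minimizes $\mathrm{KL}(Q\|P)=\beta(F[Q]-F[P])$, where $F$ is the variational free energy.

### B. The class of shallow networks

In the spirit of Barron [17], define
$$\|g\|_{\mathcal F}=\inf\Big\{\sum_j|c_j|\ :\ g(x)=\sum_jc_je^{\mathrm i w_j\cdot x}\text{ on }\{\pm1\}^N,\ w_j\in\mathbb R^N\Big\}.$$
For an integer $K\ge1$, let $\mathcal S_K$ be the set of ARNNs with $\|g_i\|_{\mathcal F}\le N^K$ for all $i$.

A hidden unit with Lipschitz activation satisfies
$$\|\phi(w\cdot x)\|_{\mathcal F}\le|\phi(0)|+3\sqrt N\,\|w\|\operatorname{Lip}(\phi).\tag{3}$$
To see this, put $r=\sqrt N\|w\|$ and extend $\phi$ from $[-r,r]$ by reflection to a function of period $4r$. Its mean is at most $|\phi(0)|+r\operatorname{Lip}(\phi)$ in modulus. By Cauchy–Schwarz and Parseval, the moduli of its other Fourier coefficients sum to at most $4r\operatorname{Lip}(\phi)/\sqrt{12}$.

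Thus networks with one hidden layer and polynomially bounded width, weights and Lipschitz constants belong to some $\mathcal S_K$. This includes NADE and MADE with one hidden layer. The norm is submultiplicative, so products of boundedly many hidden units are also allowed.

Suppose that the parameters in (2) are at most $\Gamma$ in modulus. Since $\log\sigma$ is 1-Lipschitz, both $|\phi_{il}(0)|$ and $\operatorname{Lip}(\phi_{il})$ are at most $(\Gamma+2)^{k+2}$. When $\|J\|\le3$, Eq. (3) gives
$$\|g_i\|_{\mathcal F}\le C_\beta N^{3/2}(\Gamma+2)^{k+2}.\tag{4}$$
For every fixed $k$ and $\Gamma$, the network therefore lies in $\mathcal S_2$ once $N$ is large. More generally, it lies in $\mathcal S_K$ if $(\Gamma+2)^{k+2}\le N^{K-2}$.

## III. A test observable for the SK model

Brackets $\langle\cdot\rangle$ denote averages at fixed $A$, over $x\sim P$ and the auxiliary variables introduced below. The symbols $\mathbb E,\mathbb P$ include the disorder as well. "With high probability" means with probability tending to one as $N\to\infty$.

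### A. The last spins are weakly coupled

Fix $K$ and set
$$q=K+1,\qquad d=1+44q(3q+1),\qquad n=\lfloor\delta N\rfloor,$$
where $\delta=\delta(\beta,K)>0$ is small. Let $W$ consist of the last $(2d+1)n\le N/2$ sites. Divide it into consecutive blocks of size $n$:
$$I_1,\dots,I_d,\quad O,\quad L_1,\dots,L_d .$$
I will test the logits of the sites in $O$. For these sites, $I=\bigcup_jI_j$ lies in the past and the blocks $L_j$ lie in the future. Constants $C$ may depend on $\beta$, $K$ and $\delta$.

Write $A_W$ for the principal submatrix on $W$. By standard Gaussian estimates, for small $\delta$ the event
$$\mathcal G=\Big\{\|A\|\le3\beta,\quad\|A_W\|\le3\beta\sqrt{|W|/N}\le\tfrac14,\quad\max_{a,b}|A_{ab}|\le N^{-1/2}\log N\Big\}$$
has high probability. On $\mathcal G$, the spins of $W$ form a high-temperature system once the other spins are fixed, whatever the value of $\beta$. The following standard lemma applies to them (SI, Sec. 1).

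**Lemma 1.** *Let $\mu$ be an Ising measure on at most $N$ spins, with arbitrary fields and a coupling matrix of norm at most $1/4$.*

*(a) Its covariance matrix has norm at most 2. In particular, its magnetization vector is a 2-Lipschitz function of the fields.*

*(b) Every distribution $\nu$ can be coupled with $\mu$ so that the mean Hamming distance is at most $\sqrt{N\,\mathrm{KL}(\nu\|\mu)}$.*

Let $\eta=Ax$ be the vector of full local fields. Since $\tanh f_i=\langle\tanh\eta_i\mid x_{<i}\rangle$, Jensen's inequality gives, for $p\ge1$,
$$\langle|f_i|^p\rangle\le\langle|\eta_i|^p\rangle,\qquad\operatorname{sech}^2f_i\ge\langle\operatorname{sech}^2\eta_i\mid x_{<i}\rangle.\tag{5}$$

### B. Decomposition into subcubes

Put $M=A_I+(\|A_I\|+1)\,\mathrm{Id}$. Given $x$, draw the Hubbard–Stratonovich field $u\sim\mathcal N(Mx_I,M)$. Conditionally on $(u,x_{I^c})$, the spins in $I$ are independent, with means $\tanh y_s$, where
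$$y_s=u_s+\sum_{a\notin I}A_{sa}x_a .$$
Draw a conditionally independent copy $x'_I$ and set $\xi=(x_I-x'_I)/2$. Call $s\in I$ *free* if $\xi_s\ne0$.

Let $\theta$ record the free set and the values of $x$ outside it. Given $\theta$, the free variables $\xi_s=x_s$ are independent uniform signs. I write $E_\theta$ for their average.

### C. The observable

A *tree* $t$ consists of sites $i\in O$, $l_j\in L_j$ and $s_j\in I_j$, for $1\le j\le d$. It has $2d$ edges:

- the root edge $\{i,l_1\}$;
- the spine edges $\{l_j,l_{j+1}\}$, for $j<d$;
- the legs $\{s_j,l_j\}$.

Let $A_t$ be the product of the couplings on these edges, and define
$$T_i=\sum_{t\text{ rooted at }i}A_t\prod_{j<d}(-x_{l_j})\prod_{j\le d}\xi_{s_j}.\tag{6}$$
The two propositions below are proved in the SI, Secs. 3 and 4. The first says that the exact logits correlate with $T_i$.

**Proposition 2.** *If $\delta$ is small enough, there is $c_0>0$ such that, with high probability, $n^{-1}\sum_{i\in O}\langle f_iT_i\rangle\ge c_0$.*

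The second says that a bounded version of $T_i$ is almost orthogonal to every plane wave.

**Proposition 3.** *There is a constant $\Lambda\ge1$ with the following property. Fix $\lambda\in(0,1/\Lambda]$. Uniformly in $A\in\mathcal G$, $\theta$ and $i\in O$, we have $E_\theta T_i^4\le C$, and there is a real function $\Psi_i$ on the subcube with*
$$|\Psi_i|\le\frac2\lambda,\qquad\big(E_\theta(\Psi_i-T_i)^2\big)^{1/2}\le\lambda^2\Lambda^3+o(1),\qquad\sup_{w\in\mathbb R^N}\big|E_\theta\Psi_ie^{\mathrm iw\cdot x}\big|=O(N^{-q}).$$

Boundedness is needed because the likelihood penalizes a large error in a logit only linearly.

## IV. Results

Let $\omega=x_{W^c}$. Write $P_\omega$ and $Q_\omega$ for the conditional laws of $x_W$ given $\omega$.

### A. The likelihood

**Theorem 1.** *For every $\beta>0$ and $K$, there is $c>0$ such that, with high probability,*
$$\inf_{Q\in\mathcal S_K}\mathrm{KL}(P\|Q)\ \ge\ \Big\langle\inf_{Q\in\mathcal S_K}\mathrm{KL}(P_\omega\|Q_\omega)\Big\rangle\ \ge\ cN .$$

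The network may depend on $J$ in any way. The order $N$ is optimal, since the uniform distribution has divergence at most $N\log2$.

*Proof.* The first inequality is the chain rule. For the second, work on $\mathcal G$ and on the event of Proposition 2. Choose an arbitrary network in $\mathcal S_K$ for each $\omega$, and call the resulting logits $g_i$. Put
$$\Theta_i=e^{-\lambda\eta_i^2}.$$

The factor $\Theta_i$ is a Gaussian average of plane waves, and $\omega$ is determined by $\theta$. Proposition 3 therefore gives
$$|\langle g_i\Theta_i\Psi_i\rangle|\le N^K\,O(N^{-q})=o(1).$$

Next, with norms taken under $\langle\cdot\rangle$,
$$|\langle f_i(\Theta_i\Psi_i-T_i)\rangle|\le\|f_i\|_2\big(\|\Psi_i-T_i\|_2+\|T_i\|_4\|1-\Theta_i\|_4\big).$$
We have $(1-\Theta_i)^4\le\lambda\eta_i^2$ and $\sum_i\eta_i^2\le9\beta^2N$. By (5), the average of the right side over $i\in O$ is at most $C\lambda^{1/4}+o(1)$.

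Fix $\lambda$ small enough that $C\lambda^{1/4}\le c_0/4$. For large $N$, the average of $\langle(f_i-g_i)\Theta_i\Psi_i\rangle$ is then at least $c_0/2$. Hence
$$\frac1n\sum_{i\in O}\big\langle\Theta_i|f_i-g_i|\big\rangle\ge\frac{\lambda c_0}4.\tag{7}$$

The divergence between two spins with logits $f$ and $g$ is
$$\mathrm{kl}(f,g)=\log\cosh g-\log\cosh f-(g-f)\tanh f .$$
Since $\operatorname{sech}^2(f+v)\ge e^{-2|v|}\operatorname{sech}^2f$, Taylor's formula gives
$$\mathrm{kl}(f,g)\ge\operatorname{sech}^2(f)\,\varphi(|f-g|),\qquad\varphi(v)=\int_0^v(v-v')e^{-2v'}dv'.$$
The function $\varphi$ is convex and increasing, with $\varphi(0)=0$. Moreover, $\operatorname{sech}^2\eta_i\ge e^{-2|\eta_i|}\ge e^{-1/\lambda}\Theta_i$. Because $f_i-g_i$ depends only on $x_{<i}$, Eq. (5) yields
$$\langle\mathrm{kl}(f_i,g_i)\rangle\ge e^{-1/\lambda}\big\langle\Theta_i\,\varphi(|f_i-g_i|)\big\rangle\ge e^{-1/\lambda}\big\langle\varphi(\Theta_i|f_i-g_i|)\big\rangle .$$
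Sum over $i\in O$ and apply Jensen's inequality and (7). By the chain rule, the average conditional divergence is at least $ne^{-1/\lambda}\varphi(\lambda c_0/4)$. ∎

By (4), the constant $c(\beta,2)$ applies to $\mathrm{SK}_{k\mathrm{RSB}}$ with bounded parameters for every fixed $k$. Increasing $k$ cannot remove the error per spin.

The theorem also limits sampling, whichever loss was used in training. Jensen's inequality gives
$$\Big(\sum_x\frac{P(x)^2}{Q(x)}\Big)^{-1}\le e^{-cN},\qquad\min_x\frac{Q(x)}{P(x)}\le e^{-cN}.$$
The first quantity is the effective sample fraction of importance sampling. The second is the spectral gap of the independence Metropolis chain with proposal $Q$ [18].

### B. The variational free energy

Call $Q$ *$(\rho,\varepsilon)$-regular* if flipping at most $\rho N$ spins always changes $\log Q$ by at most $\varepsilon N$. The target has this property for every $\varepsilon$ and all sufficiently small $\rho$, because on $\mathcal G$
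$$|\log P(x)-\log P(x')|\le6\beta\sqrt{N\,d_H(x,x')},\tag{8}$$
where $d_H$ is the Hamming distance.

A sufficient condition for a network is that its vector of logits obeys $\|g(x)\|\le\ell\sqrt N$ and $\|g(x)-g(x')\|\le\ell\|x-x'\|$. Since $v\mapsto\log\sigma(2v)$ is 2-Lipschitz, $\log Q$ then satisfies (8) with $8\ell$ in place of $6\beta$.

**Theorem 2.** *For every $\beta>0$ and $K$, there is $\varepsilon>0$ with the following property. For every $\rho\in(0,1)$ there is $c'>0$ such that, for large $N$ and with probability at least $1-e^{-c'N}$, every $(\rho,\varepsilon)$-regular $Q\in\mathcal S_K$ satisfies*
$$\beta\big(F[Q]-F[P]\big)\ge c'N .$$

I use a standard fact [19]. If a density $e^{-V}$ has $\nabla^2V\succeq\kappa$, then every $\ell$-Lipschitz function $X$ satisfies
$$\operatorname{Var}X\le\ell^2/\kappa,\qquad\log Ee^{\tau(X-EX)}\le\tau^2\ell^2/(2\kappa).\tag{9}$$
For related concentration arguments involving a Gibbs sample, see [20].

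*Proof.* Take $\varepsilon=c/2$, with $c$ from Theorem 1. Let $\mathcal R$ be the set of $(\rho,\varepsilon)$-regular networks in $\mathcal S_K$, and define
$$\Delta(A,\omega)=\inf_{Q\in\mathcal R}\mathrm{KL}(Q_\omega\|P_\omega).$$

*Mean of $\Delta$.* Work on $\mathcal G$. Take $Q\in\mathcal R$ and write $\mathrm{KL}(Q_\omega\|P_\omega)=vN$. Lemma 1(b) couples $x\sim P_\omega$ with $x'\sim Q_\omega$ at mean Hamming distance at most $N\sqrt v$. The sum of the two divergences is the mean of $\log(P/Q)(x)-\log(P/Q)(x')$. Regularity and (8) therefore give
$$N^{-1}\mathrm{KL}(P_\omega\|Q_\omega)\le\varepsilon(1+2\sqrt v/\rho)+6\beta v^{1/4}.$$
Choose a near-minimizer for each $\omega$ and average. The right side is concave in $v$, so Theorem 1 forces $\langle\Delta\rangle\ge c_1N$ with high probability, for some $c_1>0$. Since $\Delta\ge0$, it follows that $\mathbb E\Delta\ge c_1N/2$.

*Concentration.* The class $\mathcal R$ does not depend on $A$, and it is invariant under changing the sign of any spin. Thus $\Delta(A,\omega)=\Delta(\tilde A,\mathbf 1)$, where $\tilde A_{ab}=A_{ab}x_ax_b$. Under $\mathbb P$, the matrix $\tilde A$ has density proportional to
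$$\exp\Big(-\frac N{2\beta^2}\sum_{a<b}\tilde A_{ab}^2+\sum_{a<b}\tilde A_{ab}-\log Z(\tilde A)\Big),$$
where $Z$ is the full partition function. Since $\log Z$ is convex, (9) holds with $\kappa=N/\beta^2$.

Each partial derivative of $\log P_\omega$ with respect to a coupling is at most 2 in modulus. So $\Delta$ is $\sqrt2N$-Lipschitz, and
$$\mathbb P(\Delta\le c_1N/4)\le e^{-c_1^2N/(64\beta^2)}.$$
Consequently $\mathbb E\langle e^{-\Delta}\rangle\le e^{-2c'N}$ for some $c'>0$. By Markov's inequality, $\langle e^{-\Delta}\rangle\le e^{-c'N}$ with probability at least $1-e^{-c'N}$.

*Conclusion.* For every $Q\in\mathcal R$, the chain rule and the Gibbs variational principle give
$$\mathrm{KL}(Q\|P)\ge\sum_\omega Q(\omega)\Big[\log\frac{Q(\omega)}{P(\omega)}+\Delta(A,\omega)\Big]\ge-\log\langle e^{-\Delta}\rangle.\qquad∎$$

### C. Comparison with deep networks

The following consequence of known results shows that, at high temperature, the obstruction is the lack of depth.

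**Proposition 4.** *For $\beta<1/4$, with high probability there is a deep ReLU ARNN, of polynomial size and with polynomially bounded weights, for which both divergences are at most $1/(2N)$.*

*Proof.* Eldan, Koehler and Zeitouni [21] prove that if the spectrum of a coupling matrix has width $\gamma<1$, then Glauber dynamics has spectral gap at least $(1-\gamma)/N$ in arbitrary fields. The spectral width of $A$ tends to $4\beta$, and passing to a principal submatrix does not increase it.

The logarithm in (1) is an integral of magnetizations along the segment from $h-A_{i\cdot}$ to $h+A_{i\cdot}$. Simulating the dynamics, with couplings rounded to $O(\log N)$ bits, thus computes $f_i$ to accuracy $1/N$ in randomized polynomial time.

Taking medians reduces the failure probability below $4^{-N}$. One choice of random bits then works for all $i$ and all inputs [22]. The resulting Boolean circuit can be implemented with ReLU units. Finally, $\mathrm{kl}(f,g)\le(f-g)^2/2$. ∎

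## V. Conclusions

Parisi's hierarchy is exact for the free energy, but the networks modeled on it retain a positive error per spin when their parameters are bounded. Their additional layers refine functions of single local fields and never let different fields interact. Training the first layer, or making it polynomially wider, does not remove the error. The obstruction is present at every positive temperature, so it is not caused by glassiness.

The constants obtained here are very small, and the theorems do not conflict with the good numerical results of Ref. [2].

Three restrictions remain. The order of the spins is fixed independently of $J$. The norm $\|g_i\|_{\mathcal F}$ must be polynomially bounded, so general networks with two hidden layers are not covered. Finally, Theorem 2, unlike Theorem 1, assumes regularity, and I have not proved that trained $\mathrm{SK}_{k\mathrm{RSB}}$ networks are regular. Whether an irregular shallow network can attain the exact free energy density is left open.

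---

# Supplementary Information

## 1. Proof of Lemma 1

I follow Bauerschmidt and Bodineau [23]. Add $\frac14\mathrm{Id}$ to the coupling matrix, obtaining $0\preceq M\preceq\frac12$. Then $\mu$ is a mixture of product measures with fields $h+M^{1/2}v$, where $v$ has density proportional to
$$e^{-\|v\|^2/2}\prod_s\cosh(h+M^{1/2}v)_s .$$
This density satisfies (9) with $\kappa=1/2$.

For a unit vector $w$, the conditional variance of $w\cdot x$ given $v$ is at most 1. Its conditional mean is $2^{-1/2}$-Lipschitz in $v$, and so has variance at most 1. This proves (a).

Now let $X$ be 1-Lipschitz for $d_H$. Under a product measure, $|\operatorname{Cov}(X,x_s)|\le1/2$. The conditional mean of $X$ is therefore $\sqrt{N/8}$-Lipschitz in $v$. McDiarmid's inequality and (9) give
$$\log E_\mu e^{\tau(X-E_\mu X)}\le\tau^2N/8+\tau^2N/8 .$$
The entropy variational inequality yields $E_\nu X-E_\mu X\le\sqrt{N\,\mathrm{KL}(\nu\|\mu)}$. Kantorovich duality then gives (b), as in [24]. ∎

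## 2. A cavity bound

For a set $Y$ of sites, let $\mathbb E^Y$ denote expectation when $x_{Y^c}$ is drawn from the system with $Y$ deleted. These spins are then independent of the couplings incident to $Y$.

Reinserting $Y$ reweights $x_{Y^c}$ by the average over uniform $x_Y$ of the missing Boltzmann factors. This average is at least 1, by Jensen's inequality, so its normalizing constant is also at least 1. Hence, for every $X=X(A,x_{Y^c})\ge0$,
$$\mathbb EX\le\mathbb E^Y\Big[X\,e^{\sum_{l<l'\in Y}|A_{ll'}|}\prod_{l\in Y}\cosh\Big(\sum_{a\notin Y}A_{la}x_a\Big)\Big].\tag{S1}$$
Taking $Y=\{i\}$ and using (5), we see that $\eta_i$ and $f_i$ have bounded moments of every order.

Let $x^{(s)}$ be $x$ with spin $s$ flipped. For $s\in I$ and $i\in O$,
$$f_i(x)-f_i(x^{(s)})\to0\quad\text{in probability}.\tag{S2}$$
To prove this, restrict to the event $\|A_{\{i,\dots,N\}}\|\le1/4$, which does not involve couplings incident to $s$. By Lemma 1(a), the second term of (1) is a $\frac12$-Lipschitz function $r(h)$. The difference in (S2) equals, up to sign,
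$$2A_{si}+r(h^0+A_{s\cdot})-r(h^0-A_{s\cdot}),$$
where $h^0$ omits the contribution of $x_s$. Under $\mathbb E^{\{s\}}$, conditionally on everything else, this is an odd $O(1)$-Lipschitz function of independent Gaussians of variance $\beta^2/N$. Its second moment is $O(1/N)$ by (9). Equation (S1) and Cauchy–Schwarz give (S2).

## 3. Correlation with the exact logits: proof of Proposition 2

For a tree $t$ rooted at $i$, put $m_l=\langle x_l\mid x_{<i}\rangle$ and
$$U_t=\Big\langle f_i\prod_{j<d}(-x_{l_j})\prod_{j\le d}\xi_{s_j}\Big\rangle,\qquad V_t=\Big\langle\prod_{j<d}2x_{l_j}m_{l_j}\prod_{j\le d}|\xi_{s_j}|(1-m_{l_j}^2)\Big\rangle .$$
For a set $\alpha$ of edges, $\partial_\alpha$ differentiates once in each of the corresponding couplings. I identify a tree with its edge set. All the estimates below are uniform in the trees.

### A. Factorization of the future spins

Let $\mu^\pm$ be the law of $x_{>i}$ given $x_{<i}$ and $x_i=\pm1$. Consider these two measures, and also the two obtained after flipping a specified spin $s<i$.

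On $\mathcal G$, Lemma 1(a) shows that each of the four magnetization vectors is within $O(1)$ of $(m_l)_{l>i}$ in Euclidean norm. It also gives $\sum_{l>i}\operatorname{Cov}(X,x_l)^2\le2$ whenever $|X|\le1$.

The joint law of $(A,x)$ is symmetric in the at least $n$ sites $l>i$. Individual terms of these sums therefore tend to zero in probability. By induction, under each of the four measures, the mean of a product of boundedly many distinct future spins differs from the product of their $m_l$ by a quantity tending to zero in probability.

### B. Derivatives with respect to the couplings

Write $U_t=\sum_x\Omega_t(x)f_i(x)$, where
$$\Omega_t(x)=P(x)\prod_{j<d}(-x_{l_j})\;E_{u\mid x}\prod_{j\le d}\frac{x_{s_j}-\tanh y_{s_j}}2 .$$
Conditional independence given $(u,x_{I^c})$ shows that $\Omega_t$ is odd in each $x_{s_j}$. The same is then true of its derivatives.

No edge of a tree lies inside $I$, and the law of $u$ given $x$ depends only on $A_I$. Thus $|\partial_\alpha\Omega_t(x)|\le CP(x)$ for every set $\alpha$ of at most $4d$ tree edges.

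For a nonempty set $\gamma$ of edges,
$$\partial_\gamma f_i=\tfrac12(\kappa^+_\gamma-\kappa^-_\gamma),$$
where $\kappa_\gamma^\pm$ is the joint cumulant under $\mu^\pm$ of the variables $x_ax_b$, $\{a,b\}\in\gamma$. These cumulants are bounded, as are the derivatives of $m_l$. By Sec. 2, all $\partial_\alpha U_t$ and $\partial_\alpha V_t$ are therefore bounded in every $L^p$.

Let $t,t'$ be vertex-disjoint and let $\alpha\subseteq t\cup t'$. I claim that, in every $L^p$,
$$\partial_\alpha U_t\to0\ \text{ unless }\alpha\supseteq t,\qquad\partial_tU_t-V_t\to0.\tag{S3}$$
Convergence in probability is enough. By Leibniz's rule, $\partial_\alpha U_t$ is the sum over $\gamma\subseteq\alpha$ of
$$\sum_x\partial_{\alpha\setminus\gamma}\Omega_t(x)\;\partial_\gamma f_i(x).$$
For $\gamma\neq\emptyset$, Sec. 3A lets us evaluate the cumulants as if the future spins were independent with means $m_l$. There are four cases.

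1. **A leg $\{s_j,l_j\}$ is missing from $\gamma$.** Since $\Omega_t$ is odd in $x_{s_j}$, the term is bounded by $C\langle|\partial_\gamma f_i(x)-\partial_\gamma f_i(x^{(s_j)})|\rangle$. For $\gamma=\emptyset$, this tends to zero by (S2). Otherwise both derivatives have the same factorized approximation, because no edge of $\gamma$ touches $s_j$.

2. **All legs are present, but the root edge is missing.** No edge of $\gamma$ touches $i$, so the factorized values of $\kappa^+_\gamma$ and $\kappa^-_\gamma$ coincide.

3. **All legs are present, but a spine edge is missing.** The variables split into two nonempty independent groups, so the factorized cumulants vanish.

4. **$\gamma\supseteq t$.** For (S3) we need only $\gamma=\alpha=t$. The factorized value of $\partial_tf_i$ is
$$\prod_{j\le d}x_{s_j}(1-m_{l_j}^2)\prod_{j<d}(-2m_{l_j}).$$
To verify this, consider an Ising chain with fields $v_j=\operatorname{artanh}m_{l_j}$. The mixed derivative of its first magnetization in all its bonds, at zero coupling, is $\tanh(v_d)\prod_{j<d}\tanh'(v_j)$. Each leg then contributes $x_{s_j}\partial_{v_j}$.

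Since $x_s\xi_s=|\xi_s|$, the last case produces $V_t$. This proves (S3).

### C. Gaussian integration by parts

Put $X_t=(N/\beta^2)^{2d}A_tU_t$. There are $n^{2d+1}$ trees, so
$$\frac1n\sum_{i\in O}\langle f_iT_i\rangle=(\beta^2n/N)^{2d}\operatorname{avg}_tX_t.\tag{S4}$$
For vertex-disjoint $t,t'$, integration by parts and (S3) give
$$\mathbb EX_tX_{t'}=\mathbb E\,\partial_t\partial_{t'}(U_tU_{t'})=\mathbb EV_tV_{t'}+o(1),$$
$$\mathbb EX_tV_{t'}=\mathbb E\,\partial_t(U_tV_{t'})=\mathbb EV_tV_{t'}+o(1).$$

Suppose instead that the trees share $v\ge1$ vertices and $e$ edges. The shared edges form a forest, so $e\le v-1$. Integrating by parts in the unshared edges and applying Hölder's inequality gives $|\mathbb EX_tX_{t'}|\le CN^e$. Also $|\mathbb EX_tV_{t'}|\le C$. Such pairs make up a fraction $O(N^{-v})$ of all pairs, so their total contribution is $O(1/N)$.

We conclude that $\operatorname{avg}_t(X_t-V_t)\to0$ in $L^2$.

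### D. Positivity

For a fixed root $i$, the average of $V_t$ is the Gibbs mean of a product of block averages, each at most 1 in modulus. It suffices to show that each block average exceeds a positive constant with $\mathbb P$-probability tending to one.

**The blocks $I_j$.** With high probability $\|y\|\le C\sqrt N$, so at least half of the fields in $I_j$ are bounded by a constant. Given $y$, the $|\xi_s|$ are independent Bernoulli variables with means $\frac12\operatorname{sech}^2y_s$. Their average is therefore bounded below.

**The blocks $L_j$.** Call $l$ bad if $|h_l|\notin[h_*,1/h_*]$. Under $\mathbb E^Y$, with $Y\subset L_j$, the fields $h_l$ for $l\in Y$ are independent Gaussians with variance in $[\beta^2/2,\beta^2]$. By (S1) and Cauchy–Schwarz, we can choose $h_*=h_*(\beta)$ so that any $p$ distinct sites are all bad with probability at most $4^{-p}+o(1)$, for every fixed $p$.

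Taking $p$th moments, the fraction of bad sites exceeds $1/2$ with probability at most $2^{-p}+o(1)$. Since $p$ is arbitrary, this probability tends to zero.

Next, $m_l=\langle\tanh\eta_l\mid x_{<i}\rangle$. On $\mathcal G$, this gives
$$\frac1n\sum_{l\in L_j}(m_l-\tanh h_l)^2\le\frac{\|A_W\|^2|W|}n\le9\beta^2(2d+1)^2\delta .$$
If $\delta$ is small in terms of $\beta$ and $d$, the block average of $m_l^2(1-m_l^2)$ is therefore bounded below. So is that of $1-m_l^2$.

Finally, given $x_{<i}$, the block average of $x_lm_l(1-m_l^2)$ has conditional mean equal to that of $m_l^2(1-m_l^2)$. Its conditional variance is at most $2/n$, by Lemma 1(a).

Thus $\operatorname{avg}_tV_t$ is bounded below with high probability. Section 3C and (S4) complete the proof. ∎

## 4. Orthogonality to plane waves: proof of Proposition 3

Fix $A\in\mathcal G$, $\theta$ and $i$. Drop the index $i$ and write $E=E_\theta$.

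Write $X\prec Y$ if $\|X\|_{L^p}\le N^{o(1)}Y$ for every fixed $p$. This relation is preserved by products, conditional expectations, and maxima of polynomially many variables. For each $\epsilon>0$, it implies $|X|\le N^\epsilon Y$ outside a *negligible* event, meaning one whose probability is smaller than every power of $1/N$. I use the Khintchine and Bonami moment inequalities [25].

### A. Matrix form

Let $\xi^j$ be the vector of free signs in $I_j$. Define the following matrices:

- $G_1$ is the row $(A_{il})_{l\in L_1}$, and $G_j=A_{L_{j-1}L_j}$ for $j\ge2$.
- $B_j$ is the submatrix of $A$ with rows $L_j$ and the free sites of $I_j$ as columns. For $j<d$, row $l$ is multiplied by $-x_l$.
- $D_j=\operatorname{diag}(B_j\xi^j)$.

The $G_j$ and $B_j$ have norm at most $3\beta$ and entries at most $N^{-1/2}\log N$ in modulus. Also $\|D_j\|\prec1$. Equation (6) becomes
$$T=G_1D_1\cdots G_dD_d\mathbf 1=z\cdot\xi^1,\qquad z=B_1^{\mathsf T}\operatorname{diag}(G_1)\,G_2D_2\cdots G_dD_d\mathbf 1 .$$

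Let $v$ be a deterministic row and let $v'$ be a vector independent of $\xi^j$. Khintchine's and Minkowski's inequalities give, for $p\ge2$,
$$\|vD_jv'\|_{L^p}\le3\beta\sqrt p\,\|v\|\max_l\|v'_l\|_{L^p}.$$
Iterating from the right, the entries of $G_jD_j\cdots G_dD_d\mathbf 1$ have bounded moments. In particular, $ET^4\le C$. The same iteration gives
$$v\cdot z\prec N^{-1/2}\|v\|,\qquad(G_jD_j\cdots D_{j'-1}G_{j'})_{ll'}\prec N^{-1/2}.\tag{S5}$$
The second estimate remains true if some rows of the matrices $B_j$ are replaced by zero.

For $j\ge2$, we can write $z=H_j\xi^j$, where
$$H_j=B_1^{\mathsf T}\operatorname{diag}(G_1)\,G_2D_2\cdots G_j\operatorname{diag}(G_{j+1}D_{j+1}\cdots G_dD_d\mathbf 1)\,B_j .$$
This matrix is independent of $\xi^j$, and $\|H_j\|\prec N^{-1/2}$. Let $E_j$ average over $\xi^j$. Bonami's inequality for quadratic forms bounds the conditional moments of $\|z\|^2-E_j\|z\|^2$ by constant multiples of $\|H_j^{\mathsf T}H_j\|_{\mathrm{HS}}\le\sqrt N\|H_j\|^2$. Telescoping over $j$ gives
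$$\|z\|^2-E\|z\|^2\prec N^{-1/2}.$$
Since $E\|z\|^2=ET^2\le C$, there is a constant $\Lambda\ge1$ for which the event $\{\|z\|>\Lambda\}$ is negligible.

### B. The bounded observable

Define the Riesz product
$$\Psi=\frac{\mathbf 1\{\|z\|\le\Lambda\}}\lambda\operatorname{Im}\prod_s(1+\mathrm i\lambda z_s\xi^1_s).$$
Then $|\Psi|\le e^{\lambda^2\Lambda^2/2}/\lambda\le2/\lambda$. On $\{\|z\|\le\Lambda\}$, the term of degree one in $\xi^1$ is $T$, and Parseval's identity gives
$$E_1(\Psi-T)^2\le\lambda^{-2}\sum_{r\ge3}\frac{(\lambda\Lambda)^{2r}}{r!}\le\lambda^4\Lambda^6 .$$
The complementary event contributes $o(1)$. It remains to bound the correlation of $\Psi$ with plane waves.

### C. An elementary estimate

For a real vector $w$ and a complex vector $z$, put
$$R(\zeta)=\prod_s(\cos w_s+\zeta z_s\sin w_s)=\sum_rR_r\zeta^r,\qquad\pi_s=\sin w_s\cos w_s,\qquad\tau^2=\sum_s\sin^2w_s .$$
Note that $\|\pi\|\le\tau$. I claim that
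$$\|z\|_\infty\le\epsilon\ \text{ and }\ |\pi\cdot z|\le\epsilon\tau\quad\Longrightarrow\quad|R_r|\le2(2\epsilon)^r.\tag{S6}$$
Indeed, for $|\zeta|\le1/(2\epsilon)$, the inequality $1+v\le e^v$ gives
$$|R(\zeta)|^2\le\exp\big(-\tau^2+2|\zeta||\pi\cdot z|+|\zeta|^2\epsilon^2\tau^2\big)\le e^{\tau-3\tau^2/4}\le e^{1/3}.$$
Cauchy's estimate proves (S6).

### D. Reduction to bounded odd degree

On the subcube, a plane wave equals a constant phase times $\chi_1\cdots\chi_d$, where $\chi_j=e^{\mathrm iw^j\cdot\xi^j}$. With $w=w^1$ in Sec. 4C,
$$E_1[\Psi\chi_1]=\mathrm i\,\mathbf 1\{\|z\|\le\Lambda\}\sum_{r\text{ odd}}\lambda^{r-1}R_r .$$
By (S5), the hypotheses of (S6) hold with $\epsilon=N^{-1/3}$ outside a negligible event, uniformly in $w^1$. The terms with $r>3q$ then sum to $O(N^{-q})$.

Both $\Psi$ and the remaining $R_r$ are bounded by fixed powers of $N$, so negligible events can be ignored. Each $R_r$ is a sum of at most $N^r$ monomials $z_{s_1}\cdots z_{s_r}$, with deterministic coefficients of modulus at most 1. Therefore
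$$|E\Psi e^{\mathrm iw\cdot x}|\le\sum_{\substack{r\le3q\\ r\text{ odd}}}N^r\max_{s_1,\dots,s_r}\big|E[z_{s_1}\cdots z_{s_r}\chi_2\cdots\chi_d]\big|+O(N^{-q}).\tag{S7}$$

### E. Transfer matrices

Fix an odd $r\le3q$ and put $M_j=E[\chi_jD_j^{\otimes r}]$. This is a diagonal matrix with bounded entries. By independence of the blocks, the expectation in (S7) equals
$$v\,(G_2^{\otimes r}M_2)\cdots(G_d^{\otimes r}M_d)\,\mathbf 1^{\otimes r}.\tag{S8}$$
Here $v$ is a tensor product of rows of $B_1^{\mathsf T}\operatorname{diag}(G_1)$. For large $N$ we have $\|v\|\le1$, and $\|\mathbf 1^{\otimes r}\|\le N^{r/2}$.

**Most entries of $M_j$ are small.** Form $\pi$ and $\tau$ from $w^j$, and define the exceptional set
$$\mathcal E_j=\{l\in L_j:\ |(B_j\pi)_l|>N^{-1/8}\tau\}.$$
Since $\|B_j\pi\|\le3\beta\tau$, we have $|\mathcal E_j|\le9\beta^2N^{1/4}$. I claim that
$$M_j(l_1,\dots,l_r)=O(N^{-1/8})\quad\text{if }l_1,\dots,l_r\notin\mathcal E_j.\tag{S9}$$

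For complex $\zeta_a$ with $|\zeta_a|\le1$, let $b=\sum_{a=1}^r\zeta_a(B_j)_{l_a\cdot}$. The entry in (S9) is the coefficient of $\zeta_1\cdots\zeta_r$ in
$$E[\chi_je^{b\cdot\xi^j}]=\prod_s\cosh b_s\ \prod_s(\cos w^j_s+\mathrm i\tanh b_s\sin w^j_s).$$
The first product is bounded and even in $(\zeta_1,\dots,\zeta_r)$.

For the second, note that $\|b\|\le C$ and $\|b\|_\infty\le rN^{-1/2}\log N$. Hence $\|\tanh b-b\|=O(N^{-1}\log^2N)$. Also $|\pi\cdot b|\le rN^{-1/8}\tau$. So (S6) applies with $\tanh b$ in place of $z$ and with $\epsilon=(r+1)N^{-1/8}$. It shows that the second product is $\prod_s\cos w^j_s+O(N^{-1/8})$.

The generating function is thus within $O(N^{-1/8})$ of an even function on the unit polydisc. Since $r$ is odd, Cauchy's estimate gives (S9).

**Any $r+1$ consecutive factors of (S8) have a product of norm $O(N^{-1/8})$.** Let $\Pi_j$ be the coordinate projection onto $\mathcal E_j$. Next to each $M_j$, insert $\Pi_j+(1-\Pi_j)$ in each of the $r$ tensor positions. This produces boundedly many terms, of two kinds.

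If for some $j$ all $r$ positions carry $1-\Pi_j$, the term has norm $O(N^{-1/8})$ by (S9). All its other factors have bounded norm.

Otherwise, by the pigeonhole principle, some tensor position carries both $\Pi_j$ and $\Pi_{j'}$, with $j<j'$. Write the term as the expectation of a phase times a tensor product of $r$ random matrices, each of norm $\prec1$. The matrix in the distinguished position contains the factor
$$\Pi_j\,G_{j+1}D'_{j+1}\cdots D'_{j'-1}G_{j'}\,\Pi_{j'},$$
where each $D'$ is the corresponding $D$ multiplied by a coordinate projection. This factor has $O(N^{1/4})$ nonzero rows and columns. By (S5) its entries are $\prec N^{-1/2}$, so its norm is $\prec N^{-1/4}$. The term is again $O(N^{-1/8})$.

**Conclusion.** The product (S8) contains at least $\lfloor(d-1)/(r+1)\rfloor\ge44q$ disjoint groups of $r+1$ consecutive factors. Each summand in (S7) is therefore
$$O\big(N^{\,r+r/2-44q/8}\big)=O(N^{-q}),$$
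because $r\le3q$. All the bounds are uniform in $A\in\mathcal G$, $\theta$, $i$ and $w$. ∎
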